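# The Price of Unbiasedness in Tests of Independence

Claude

*Autonomous unpublished manuscript*

*Abstract.* Edelmann and Goeman (*Statist. Sci.* **37** (2022) 562–579) identified certain distance covariance and Hilbert–Schmidt Independence Criterion (HSIC) tests with locally most powerful tests in Gaussian regression models. Outside these models, their permutation versions are biased: for all kernels and the usual levels, the worst-case power tends to zero. This paper studies how many observations it costs to guarantee power at least equal to the level against every form of dependence. We show that any sequence of permutation tests with vanishing error probabilities can be replaced by exactly unbiased, consistent tests using $1+o(1)$ times as many observations. The sample spaces and the classes of alternatives are arbitrary. If the alternatives share their marginals and their dependence is not extreme, the level can be preserved as well, however small it is, even against an oracle that knows the marginals. Without common marginals, preserving the level can cost a factor $3/2$, while a factor $2$ always suffices.

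*Key words and phrases:* Distance covariance, Hilbert–Schmidt Independence Criterion, global test, permutation test, unbiased test, detection threshold.

## 1. INTRODUCTION

Tests that detect arbitrary dependence have become standard tools for high-dimensional data. Two prominent examples are based on distance covariance [22] and on HSIC [9], which are equivalent in a suitable generality [20]. Edelmann and Goeman [6] connected both to the global test [7]. They showed that, with a linear kernel on the response, these statistics arise from locally most powerful tests in Gaussian regression models.

In such a model, with known intercept and variance, Anderson's inequality [2] gives a second property: the test is *unbiased*. Favoring some alternatives never pushes the power against others below the level. An omnibus test, however, is meant to be used outside any model. This raises the question whether a test can be directed efficiently against a chosen class of alternatives and remain unbiased against all distributions.

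Unbiasedness is known for several classical tests, such as monotone invariant tests for Gaussian data [18] and the chi-square test for equiprobable cells [5]. Less is known in nonparametric models. Hoeffding [10] exhibited levels at which no nonrandomized rank test of independence is unbiased. Lehmann [15] constructed unbiased tests by splitting the sample into independent groups, and McCormack [17] characterized algebraically when nontrivial unbiased tests exist in multinomial models. These results concern existence and consistency. The literature on optimal rates [1, 4, 14], in turn, does not provide unbiasedness. To our knowledge, the best general way of combining the two aims has been to run a test twice, which doubles the sample size.

In this article, we show that the factor two can be replaced by $1+o(1)$. The results hold for every class of alternatives, including classes whose optimal sample size is unknown, and the constants do not depend on dimension. The tests are built from the Brownian kernel $\min(s,t)$, which also underlies classical distance covariance ([6], Section 4.3).

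Section 3 shows that HSIC tests are biased and introduces the basic statistic. The main results are in Section 4. Theorem 1 shows that every detection threshold of permutation tests is attained by unbiased tests. Theorem 2 shows that, for alternatives with common marginals, an arbitrarily small level can be retained. Section 5 gives lower bounds, which show in particular that the two theorems cannot be merged.

The proofs are collected in the Supplementary Material that follows the discussion.

## 2. PROBLEM DESCRIPTION

Let $\mathcal X$ and $\mathcal Y$ be measurable spaces with countably generated $\sigma$-algebras. We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with distribution $P$ and test

$$H_0: P=P_X\otimes P_Y .$$

A test is a statistic with values in $[0,1]$. For a group $B$ of observations, the operator $T_B$ averages a statistic over all permutations of the $Y$-values within $B$. It preserves expectations under $H_0$, and $T_BT_{B_0}=T_B$ for $B_0\subset B$. A test $\varphi$ is a *permutation test* of level $\alpha$ if $T_{\{1,\dots,n\}}\varphi\le\alpha$.

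DEFINITION 1. A test $\psi$ is *unbiased* of level $\alpha$ if $\mathbb E_P\psi\ge\alpha$ for every distribution $P$ on $\mathcal X\times\mathcal Y$, with equality under $H_0$. It is *strictly unbiased* if equality holds only under $H_0$.

Fix a class $\mathcal P$ of alternatives. We compare the smallest sample sizes at which power $1-\beta$ can be achieved throughout $\mathcal P$:

- $N_{\rm unb}(\alpha,\beta)$ for unbiased tests of level $\alpha$;
- $N_{\rm perm}(\alpha,\beta)$ for permutation tests of level $\alpha$;
- $N_{\rm all}(\alpha,\beta)$ for all tests of level $\alpha$ under $H_0$;
- $N_{\rm or}(\alpha,\beta)$ for oracle tests, which need level $\alpha$ only under $\mu\otimes\nu$, when all members of $\mathcal P$ have marginals $\mu$ and $\nu$.

An unbiased test is similar, so after symmetrization it is a permutation test [16]. Hence

$$N_{\rm or}\le N_{\rm all}\le N_{\rm perm}\le N_{\rm unb}.$$

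Unbiasedness is always required against all distributions, whether or not they belong to $\mathcal P$.

## 3. THE BIAS OF KERNEL TESTS

### 3.1 Vanishing Power

With characteristic kernels, the HSIC permutation test is consistent against each fixed alternative under the usual moment conditions. Its worst-case bias nevertheless persists as the sample grows.

PROPOSITION 1. *Let $k_{\mathcal X}$ and $k_{\mathcal Y}$ be nonconstant kernels and let $\alpha\le0.3$. There are dependent distributions $P_n$ against which the power of the level $\alpha$ permutation test based on $\widehat{\rm HSIC}_{k_{\mathcal X},k_{\mathcal Y}}$ and $n$ observations tends to zero.*

By the equivalences in [6], this also covers generalized distance covariance and the permutation global test.

### 3.2 Removing Bias by Replication

The following elementary construction is in the spirit of [15].

PROPOSITION 2. *For $\alpha\le1/2$, we have $N_{\rm unb}(\alpha,2\beta)\le2N_{\rm perm}(\alpha,\beta)$.*

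To do better, we replicate only a small part of the sample. Call a bounded statistic a *contrast* if its expectation is nonnegative under every $P$ and zero under $H_0$. If $G$ is a contrast and $-\alpha\le G\le1-\alpha$, then $\alpha+G$ is an unbiased test.

Let $W,B,B'$ be disjoint groups of observations, with $B$ and $B'$ of equal size. For a function with values in $[0,1]$, write $f=f(W,B)$ and $f'=f(W,B')$, and define the doubly centered Brownian kernel

$$Q[f]=(I-T_B)(I-T_{B'})\min(f,f').$$

Like the cross-HSIC statistic of [21], this is an inner product between features of two independent groups.

LEMMA 1. *The statistic $Q[f]$ is a contrast, $|Q[f]|\le1$, and*

$$Q[f]\ge\min(f,f')-\min(f,T_{B'}f')-\min(T_Bf,f').\tag{1}$$

## 4. UNBIASED TESTS WITHOUT LOSS OF EFFICIENCY

### 4.1 Detection Thresholds

Some statements below exclude extreme dependence. Suppose that $P$ has a square integrable density with respect to $P_X\otimes P_Y$. The integral operator with this density as its kernel has singular values $1\ge\rho_1\ge\rho_2\ge\cdots$, where the $\rho_j$ are the nonlinear canonical correlations. Put

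$$D(P)=\prod_{j\ge1}(1-\rho_j^2)^{-1},$$

and let $D(P)=\infty$ if there is no such density.

If the mean square contingency $\sum_j\rho_j^2$ is at most $1/2$, then $D(P)\le2$. For jointly Gaussian $X\in\mathbb R^p$ and $Y\in\mathbb R$ with multiple correlation $\rho<1$, we have $\rho_j=\rho^j$, so $D(P)$ is finite and does not depend on $p$.

THEOREM 1. *For every $\varepsilon\in(0,1)$ there are $\eta>0$ and $C<\infty$ such that, for all spaces $\mathcal X,\mathcal Y$, all classes $\mathcal P$ and all $\alpha\in[\varepsilon,1)$,*

$$N_{\rm unb}(\alpha,\varepsilon)\le(1+\varepsilon)N_{\rm perm}(\eta,\eta)+C.$$

*If $D(P)\le D<\infty$ on $\mathcal P$, then $N_{\rm perm}$ may be replaced by $N_{\rm all}$, with $\eta$ depending also on $D$. The tests can be chosen strictly unbiased.*

Many high-dimensional problems, such as sparse regression [11], have a sharp threshold, above which both error probabilities can be made to vanish. Theorem 1 shows that requiring unbiasedness does not change even the leading constant of the threshold for permutation tests.

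### 4.2 Preserving the Level

Genomic applications of the global test use very small levels, and the sample size then depends on the level to first order. The next result leaves the level unchanged and competes with the oracle.

THEOREM 2. *For every $\varepsilon\in(0,1)$ and $D<\infty$ there are $\eta>0$ and $C<\infty$ with the following property. If the members of $\mathcal P$ have common marginals and satisfy $D(P)\le D$, then for all $\alpha\in(0,\eta]$,*

$$N_{\rm unb}(\alpha,\varepsilon)\le(1+\varepsilon)N_{\rm or}(\alpha,\eta)+C.$$

*The tests can be chosen strictly unbiased.*

The common marginals serve only to direct the power. The test has exact level and is unbiased whatever the true marginals are. Letting $\varepsilon$ tend to zero slowly in the two theorems gives their asymptotic form.

COROLLARY 1. *Consider any sequence of spaces and classes $\mathcal P_i$, and let $n_i\to\infty$.*

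(i) *Suppose that permutation tests on $n_i$ observations have levels tending to zero and power tending to one uniformly on $\mathcal P_i$. Then, for each fixed $\alpha$, there are strictly unbiased level $\alpha$ tests on $(1+o(1))n_i$ observations with power tending to one uniformly on $\mathcal P_i$.*

(ii) *Suppose that each $\mathcal P_i$ satisfies the assumptions of Theorem 2 with the same $D$, and that oracle tests on $n_i$ observations have levels $\alpha_i\to0$ and power tending to one uniformly on $\mathcal P_i$. Then strictly unbiased tests on $(1+o(1))n_i$ observations achieve this at the same levels $\alpha_i$.*

The original tests may be HSIC tests with dimension-dependent or learned kernels, or any other tests. As a simple special case, take a single dependent $P$ with $D(P)<\infty$ and mutual information $\mathcal I(P)$. Stein's lemma and Theorem 2 give $N_{\rm unb}(\alpha,\beta)\sim\log(1/\alpha)/\mathcal I(P)$ as $\alpha\to0$, for each fixed $\beta$.

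The same proof applies to goodness-of-fit testing, with no condition on the alternatives.

COROLLARY 2. *Replace $H_0$ by any simple hypothesis $P=P_0$. For every $\varepsilon\in(0,1)$ there are $\eta$ and $C$, depending only on $\varepsilon$, such that $N_{\rm unb}(\alpha,\varepsilon)\le(1+\varepsilon)N_{\rm all}(\alpha,\eta)+C$ for all classes $\mathcal P$ and all $\alpha\le\eta$.*

### 4.3 The Construction

Divide the sample into *blocks* of a common size $m$. The first step shows that a rejection can be confirmed on a small fraction of the blocks, conditionally on the others. Its proof starts from a multiplicative form of the hybrid argument [8].

LEMMA 2. *Let $\delta\in(0,1)$, let $K$ be sufficiently large in terms of $\delta$, and put $h=\lceil\delta K\rceil$ and $L=K+2h$. For $J\ge1$ and $\gamma\in(0,1)$, put $\tau=\frac14(\gamma/(JL^K))^J$. Suppose that $\varphi$ is a test on $K$ blocks and that*

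$$T_{I_J}\cdots T_{I_1}\varphi\le\tau,\tag{2}$$

*where each $I_j$ is a union of one or two blocks. Then there is a $\{0,1\}$-valued statistic $\chi(W,B)$, with $K+h$ blocks in $W$ and $h$ blocks in $B$, such that*

$$T_B\chi\le\gamma,\qquad \mathbb E_P(1-\chi)\le\delta+2L^K\,\mathbb E_P(1-\varphi)\quad\text{for all }P.$$

The contrast $Q[\chi]$ is then typically close to one under $\mathcal P$ and is never below $-\gamma$. This suffices for Theorem 1. In Theorem 2, $\alpha$ may be far smaller than $\gamma$, so the negative values of $Q[\chi]$ have to be offset by another contrast. The second step provides one.

LEMMA 3. *Let $V(S)\in[0,1]$ be defined for every collection $S$ of at most $K$ blocks, symmetrically in these blocks, and suppose that*

$$T_BV(S\cup\{B\})\le V(S).\tag{3}$$

*Put $U(S)=\min_{B\in S}V(S\setminus\{B\})$ and $A=K!\,(K+1)!$. Then there is a contrast $G$ on $K+1$ blocks with*

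$$|G|\le A,\qquad G\ge U-A\,V(\emptyset).$$

Thus evidence that survives the deletion of any one block can be converted into a contrast. The bound on its negative part is a constant multiple of $V(\emptyset)$, however small $V(\emptyset)$ is.

## 5. WHEN UNBIASEDNESS HAS A PRICE

Theorem 1 allows arbitrary marginals but relaxes the level. Theorem 2 keeps the level but fixes the marginals. One cannot have both.

THEOREM 3. *Let $\varepsilon,\eta\in(0,1/2)$. There is $\alpha\le\eta$ such that, for every sufficiently large $n$, there are finite spaces and a class $\mathcal P$ with $D(P)\le2$ on $\mathcal P$ and*

$$N_{\rm perm}(\alpha,\eta)\le(1+\varepsilon)n,\qquad N_{\rm unb}(\alpha,1/2)\ge(3/2-\varepsilon)n.$$

In the example, the marginal distribution of $X$ encodes the regression function. A permutation test can use the same observations to learn this function and to test it. An unbiased test can do so only in part.

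The small type II error required of the benchmark in Section 4 is also needed.

PROPOSITION 3. *Let $P_n$ on $\{0,1\}^2$ have Bernoulli$(n^{-3/4})$ marginals and mass $1/n$ at $(1,1)$. Fix $\alpha\in(0,1)$ and $t>0$. With $\lfloor tn\rfloor$ observations, there are level $\alpha$ permutation tests with limiting power $1-e^{-t}$. The limiting power of unbiased level $\alpha$ tests is at most $1-(1-\alpha)(1+t)e^{-t}$.*

For power $0.8$ and small $\alpha$, the corresponding sample sizes are about $1.61n$ and $2.99n$.

REMARK 1. Theorem 2 needs some restriction on the strength of dependence. If $X=Y$ is uniform on $[0,1]$, then $N_{\rm or}=1$ at every level. Resampling from the product of the empirical marginals reproduces a sample with probability at least $n^{-2n}$. A test that is valid under all of $H_0$ therefore has power at most $\alpha n^{2n}$.

## 6. DISCUSSION

The regression perspective of [6] explains which alternatives a kernel test favors. Our results show that, under the conditions of Section 4, a test can favor any class of alternatives with full first-order efficiency and still have power above its level against every other form of dependence. The distribution of the covariates plays an unexpected role: when it carries information about the regression function, unbiasedness can have a real cost.

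The results have limitations. The tests are randomized and the constants are far too large for practical use, so the theorems describe what is attainable. The benchmark must have a smaller type II error than the one we guarantee. Finally, at a preserved small level and power close to one, Theorem 3 and Proposition 2 place the worst-case price between $3/2$ and $2$. We have not determined its exact value.

## SUPPLEMENTARY MATERIAL

### S.1 Proofs for Section 3

PROOF OF PROPOSITION 1. Choose $x_0,x_1$ and $y_0,y_1$ with distinct images under the respective feature maps. Let $P_n$ give mass $\sqrt{0.4/n}$ to each of $(x_1,y_0)$ and $(x_0,y_1)$, and the remaining mass to $(x_0,y_0)$.

Let $n_1$, $n_2$ and $S$ count the occurrences of $x_1$, of $y_1$ and of $(x_1,y_1)$. On this support, $\widehat{\rm HSIC}$ is a positive multiple of $(S-n_1n_2/n)^2$. We observe $S=0$, and $n_1n_2/n\to0.4$ in probability. The permutation distribution of $S$ is hypergeometric and converges to the Poisson distribution with mean $0.4$.

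When $n_1n_2/n<1/2$, every permutation with $S\ge1$ gives a strictly larger statistic than the observed one. The proportion of these permutations tends to $1-e^{-0.4}>0.32$. ∎

PROOF OF PROPOSITION 2. Let $T$ average over the whole sample. Replacing the test $\varphi$ by $\varphi+(1-\varphi)(\alpha-T\varphi)/(1-T\varphi)$, we may assume $T\varphi=\alpha$. Let $\varphi_1,\varphi_2$ be its values on two independent samples. Then

$$\psi=\alpha+\frac{(\varphi_1-\alpha)(\varphi_2-\alpha)}{1-\alpha}$$

lies in $[0,1]$. Its expectation is $\alpha+(\mathbb E_P\varphi-\alpha)^2/(1-\alpha)$, which is at least $2\mathbb E_P\varphi-1$. ∎

PROOF OF LEMMA 1. Put $g_t(W,B)=(I-T_B)1_{\{f(W,B)>t\}}$. Then

$$Q[f]=\int_0^1g_t(W,B)\,g_t(W,B')\,dt.$$

Hence $|Q[f]|\le1$ and $\mathbb E_PQ[f]=\int_0^1\mathbb E_P\{\mathbb E_P(g_t\mid W)^2\}\,dt\ge0$. The conditional expectations vanish under $H_0$. For (1), expand the definition of $Q[f]$, drop the nonnegative term $T_BT_{B'}\min(f,f')$, and use the concavity of the minimum. ∎

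### S.2 Proofs of Lemmas 2 and 3

PROOF OF LEMMA 2. Put $t=JL^K/\gamma$, $\varphi_0=\varphi$, $\varphi_j=T_{I_j}\varphi_{j-1}$ and $F_j=\{\varphi_{j-1}>t\varphi_j\}$. Markov's inequality on each permutation orbit gives $T_{I_j}1_{F_j}\le1/t$. If no $F_j$ occurs, then $\varphi\le t^J\tau=1/4$.

Now take $L$ blocks. Call a set of one or two blocks *flagged* if, for some $j$, it occupies the positions $I_j$ in an ordered $K$-tuple of distinct blocks that lies in $F_j$. Let $B$ consist of the last $h$ blocks, and let $\chi$ indicate that $B$ contains a flagged set. A union bound over tuples and $j$, with $T_B=T_BT_{B_0}$ for $B_0\subset B$, gives $T_B\chi\le JL^K/t=\gamma$.

Except with probability $2L^K\mathbb E_P(1-\varphi)$, we have $\varphi\ge1/2$ on all ordered $K$-tuples. Any $K$ blocks then contain a flagged set. Removing such sets one at a time yields $h$ disjoint flagged sets.

The blocks are exchangeable, so in bounding $\mathbb E_P(1-\chi)$ we may replace $B$ by a uniformly random set of $h$ blocks. Compare it with the set that includes each block independently with probability $h/(2L)$. By Chebyshev's inequality, the latter has more than $h$ elements with probability at most $2/h$, and otherwise it can be coupled to lie inside $B$. The probability that $B$ contains none of the $h$ disjoint flagged sets is therefore at most

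$$2/h+\exp\{-h^3/(4L^2)\}.$$

This is at most $\delta$ for large $K$. ∎

PROOF OF LEMMA 3. Let $S$ have $s$ blocks, where $2\le s\le K+1$. For a pair $\{B,B'\}\subset S$, put $W=S\setminus\{B,B'\}$ and

$$f(W,B)=V(W\cup\{B\})\,1_{\{U(W\cup\{B\})=V(W)\}}.$$

Let $H_s(S)$ be the sum of $Q[f]$ over all unordered pairs. It is a contrast.

By (3), $T_{B'}f'\le V(W)$. Since $f$ vanishes unless $V(W)=U(W\cup\{B\})$,

$$\min(f,T_{B'}f')\le U(S\setminus\{B'\}).$$

The same holds with $B$ and $B'$ interchanged.

Next, take a pair that minimizes $V(S\setminus\{B,B'\})$. For this pair the indicators in $f$ and $f'$ both equal one, so

$$\min(f,f')=\min\{V(S\setminus\{B'\}),V(S\setminus\{B\})\}\ge U(S).$$

Summing (1) over all pairs gives

$$H_s(S)\ge U(S)-(s-1)\sum_{B\in S}U(S\setminus\{B\}).$$

Let $\bar H_s$ and $\bar U_s$ be the averages over all subcollections of size $s$ of the $K+1$ blocks. Then $\bar H_s\ge\bar U_s-s(s-1)\bar U_{s-1}$ and $\bar U_1=V(\emptyset)$. Put $c_{K+1}=1$ and $c_{s-1}=s(s-1)c_s$, so that $c_1=A$, and let

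$$G=\sum_{s=2}^{K+1}c_s\bar H_s .$$

The lower bounds telescope to $U-AV(\emptyset)$. Moreover, $|G|\le\frac12\sum_{s=1}^Kc_s\le A$. ∎

### S.3 Two Auxiliary Lemmas

LEMMA 4. *If $K$ is a power of two, there are unions $I_1,\dots,I_J$ of at most two blocks, with a pattern depending only on $K$, such that the product of independent uniform permutations of $I_1,\dots,I_J$ converges in total variation to a uniform permutation as $m\to\infty$.*

PROOF. The case $K=1$ is trivial. For $K=2r$, apply the pattern for $r$ to both halves, then permute the $r$ pairs of blocks $\{i,r+i\}$, and apply the pattern for $r$ to both halves again. By induction, we may treat the first and last stages as uniform within each half.

The resulting permutation is then uniform given the number of elements moved from the first half to the second. This number is a sum of $r$ independent hypergeometric variables with probabilities $\binom mj^2/\binom{2m}m$. For a uniform permutation, it is one such variable with $rm$ in place of $m$. Both counts have mean $rm/2$ and variance asymptotic to $rm/8$.

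Hypergeometric variables are sums of independent Bernoulli variables. For any such sum with standard deviation $\sigma$, the point probabilities differ from the matching normal density by $O(\sigma^{-2})$, uniformly [19]. Scheffé's lemma shows that the total variation distance between the two counts tends to zero. ∎

The following second moment calculation is known from the broken sample problem [3, 13].

LEMMA 5. *If an event $F$ depends on $k$ blocks and is invariant under permutations of the $Y$-values within each block, then*

$$\mathbb P_P(F)\le\{D(P)^k\,\mathbb P_{P_X\otimes P_Y}(F)\}^{1/2}.$$

PROOF. Let $\ell$ be the density of $P$ with respect to $P_X\otimes P_Y$, and let $\Lambda=\prod_{i\in B}\ell(X_i,Y_i)$. By invariance and the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E(T_B\Lambda)^2\le D(P)$ under the product distribution.

This expectation equals $\mathbb E(\Lambda\,T_B\Lambda)$. For a given permutation the integral factorizes over cycles, and a cycle of length $l$ contributes $1+\sum_j\rho_j^{2l}$. By the cycle index formula, the average over permutations is the coefficient of $z^m$ in $(1-z)^{-1}\prod_j(1-z\rho_j^2)^{-1}$. This coefficient is at most $D(P)$. ∎

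### S.4 Proofs of Theorems 1 and 2

Put $\delta=\varepsilon/10$. Fix a power of two $K$ for which Lemma 2 applies and $h\le2\delta K$. The tests below use $K+3h\le(1+6\delta)K$ blocks. If the benchmark test $\varphi$ uses $n$ observations, we take $m=\max(\lceil n/K\rceil,m_0)$ for a constant $m_0$ and regard $\varphi$ as a test on $K$ blocks. This gives the stated sample sizes.

It suffices to construct unbiased tests with power at least $1-9\delta$. To see this, let $R_1,R_2,\dots$ enumerate the rectangles with sides in countable generating algebras. Let $f_j$ indicate that the first observation in a group of two lies in $R_j$. The contrast $G_0=\sum_j2^{-j}Q[f_j]$ has expectation

$$\tfrac14\sum_j2^{-j}\{P(R_j)-(P_X\otimes P_Y)(R_j)\}^2,$$

which is positive for every dependent $P$. If $\psi$ is unbiased, then $(1-\delta)\psi+\delta\{\alpha+\alpha(1-\alpha)G_0\}$ is strictly unbiased and loses at most $\delta$ in power.

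We will apply Lemma 2 with $\gamma\le\delta$ to tests whose type II error on $\mathcal P$ is at most $\beta_0=\delta/(2L^K)$. The resulting contrast $Q[\chi]=(\chi-T_B\chi)(\chi'-T_{B'}\chi')$ then satisfies

$$-\gamma\le Q[\chi]\le1,\qquad \mathbb E_PQ[\chi]\ge\mathbb E_P(\chi\chi')-2\gamma\ge1-6\delta\quad(P\in\mathcal P).\tag{4}$$

PROOF OF THEOREM 1. Take $\gamma=\delta$ and the sets $I_j$ of Lemma 4. Choose $m_0$ so that the total variation error is at most $\tau/2$ for $m\ge m_0$, and let $\eta=\min(\tau/2,\beta_0)$. A permutation test with both errors at most $\eta$ satisfies (2). By (4), $\psi=\alpha+(1-\alpha)Q[\chi]$ is an unbiased test with power at least $1-6\delta$.

For the second statement, let $I_1,\dots,I_K$ be the single blocks and let $\bar\varphi=T_{I_K}\cdots T_{I_1}\varphi$. The test $\varphi1_{\{\bar\varphi\le\tau\}}$ satisfies (2). By Markov's inequality under $P_X\otimes P_Y$ and Lemma 5, its type II error is at most $\eta+(D^K\eta/\tau)^{1/2}$. This is at most $\beta_0$ for small $\eta$, and we conclude as before. ∎

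PROOF OF THEOREM 2. We may assume that the oracle test $\varphi$ is symmetric in its $K$ blocks. For $|S|\le K$, let $M(S)$ be obtained by inserting the blocks $S$ into $\varphi$ and integrating out the others under $\mu\otimes\nu$. Then $M(\emptyset)\le\alpha$.

Choose $c\ge1$ with $K2^K(D/c)^{1/2}\le\beta_0/2$. Call $S$ *regular* if

$$T_BM(S')\le c\,M(S'\setminus\{B\})\qquad\text{whenever }B\in S'\subset S.\tag{5}$$

Define

$$V(S)=\min\{1,c^{K-|S|}M(S)\}\,1_{\{S\text{ regular}\}}.$$

We verify (3). If $S$ is not regular, or if $T_BM(S\cup\{B\})>cM(S)$, then $V(S\cup\{B\})$ vanishes on the whole permutation orbit of $B$. Otherwise (3) follows from Jensen's inequality. Also, $V(\emptyset)\le c^K\alpha$.

Given $S'\setminus\{B\}$, the inequality in (5) fails with probability at most $1/c$ when $B$ is drawn from $\mu\otimes\nu$. Its failure is invariant under permutations within $B$. By Lemma 5, it has probability at most $(D/c)^{1/2}$ under each $P\in\mathcal P$. On $K$ blocks $V=\varphi1_{\{\text{regular}\}}$, so a union bound shows that $V$ has type II error at most $\eta+\beta_0/2$.

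Put $\gamma=\delta/(Ac^K)$, let $I_1,\dots,I_K$ be the single blocks, and take $\eta=\min(\beta_0/2,\tau/c^K)$. Iterating (3) shows that $V$ satisfies (2). Lemma 2 therefore provides $\chi(W,B)$ satisfying (4).

Compute $U$ and $G$ of Lemma 3 on the first $K+1$ blocks of $W$, and set

$$G^*=U\,Q[\chi]+\gamma G.$$

This is a contrast, because $UQ[\chi]=Q[U\chi]$. It satisfies $G^*\le1+\gamma A\le1+\delta$ and

$$G^*\ge-\gamma U+\gamma(U-Ac^K\alpha)=-\delta\alpha.$$

Hence

$$\psi=\alpha+\frac{1-\alpha}{1+\delta}\,G^*$$

is an unbiased test of level $\alpha$.

For $P\in\mathcal P$, we have $\mathbb E_P(1-U)\le(K+1)\beta_0\le\delta$. Since $UQ[\chi]\ge Q[\chi]-(1-U)$ and $\mathbb E_PG\ge0$, it follows that $\mathbb E_PG^*\ge1-7\delta$. The power of $\psi$ is thus at least $1-8\delta$. ∎

PROOF OF COROLLARY 2. Let $T_B$ integrate out $B$ under $P_0$. The proofs of Lemmas 1–3 remain valid. The function $M$ now satisfies (3) with equality, so the preceding proof applies with $V=M$ and $c=1$. ∎

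### S.5 Proof of Theorem 3

We choose large integers $r$, $q$, $n$ and $R$, in this order, and put $\alpha=q^{1-r}$. Write $[k]=\{1,\dots,k\}$.

*Step 1: The distributions.* We use additive secret sharing [12]. Let $\mathcal Y=\mathbb Z_q$. Call the elements of $[R]$ identifiers, and let $\kappa\in\mathbb Z_q^R$ be a key. Declare each $r$-subset $e$ of $[R]$ *open* or *closed*. Give its members $w\in e$ shares $s_{w,e}\in\mathbb Z_q^R$, whose sum is $\kappa$ if $e$ is open and zero if $e$ is closed.

The space $\mathcal X$ consists of a symbol $*$ and all possible values of $(w,(s_{w,e})_{e\ni w})$. An *uninformative* observation has $X=*$ and uniform $Y$. An *informative* observation has a uniform identifier $w$, and

$$X=(w,(s_{w,e})_{e\ni w}),\qquad Y=\kappa_w+u_w,$$

where $u_w\in\mathbb Z_q$ is a residual.

The class $\mathcal P$ is obtained by letting an observation be informative with probability $r/n$, with all sets open and all residuals zero. The key and the shares range over all admissible values. Since $P_Y(y)\ge(1-r/n)/q$, the mean square contingency is at most $rq/(n-r)$. Thus $D(P)\le2$ for large $n$.

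*Step 2: A permutation test.* Take $n'=\lfloor(1+\varepsilon)n\rfloor$ observations. If there are at least $r$ informative ones and the first $r$ have distinct identifiers, add their shares for this $r$-set to obtain $\hat\kappa$. Reject if $Y=\hat\kappa_w$ for all $r$ of them and no $Y$-value occurs more than $2(n'-r)/q$ times.

The permutation level is at most $(2/q)^r$, which is at most $\alpha$ for $q\ge2^r$. By Chebyshev's inequality, for large $r$ there are at least $r$ informative observations with probability at least $1-\eta/2$. The conditions on identifiers and counts fail with probability at most $\eta/2$ when $n$ and $R$ are large. This proves the bound on $N_{\rm perm}$.

*Step 3: Reduction of an unbiased test.* Put $N=\lfloor(3/2-\varepsilon)n\rfloor$. Suppose that, for arbitrarily large $R$, an unbiased level $\alpha$ test $\psi$ on $N$ observations has power at least $1/2$ on $\mathcal P$. We may take $\psi$ symmetric.

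For $k\le N$, a family $H$ of $r$-subsets of $[k]$ and $u\in\mathbb Z_q^k$, let $\Psi_k(H,u)$ be the expectation of $\psi$ in the following experiment. There are $k$ informative observations, with random distinct identifiers and residuals $u$. The open sets among them are those in $H$. The key is uniform, and the shares are uniform subject to their sums. Any proper subset of the shares of a set is uniform, so the status of the other sets is irrelevant.

Pass to a subsequence $R\to\infty$ along which these finitely many numbers converge, and keep the notation for the limits. They have three properties.

(a) *The average of $\Psi_k(H,u)$ over $u$ is $\alpha$.* Indeed, the expectation of $\psi$ over independent uniform $Y$-values is a symmetric function of the $X$-values. It has mean $\alpha$ under every i.i.d. distribution, so it is identically $\alpha$. Uniform residuals produce such $Y$-values.

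(b) *$\Psi_k(\emptyset,u)=\alpha$ for all $u$.* Here the $X$-values are independent of the key, so the $Y$-values are again uniform and independent of them.

(c) *Let the $N$ observations have i.i.d. types from a finite set, one type being $*$. Let each other type determine a residual, and let the types of any $r$ informative observations determine, symmetrically, whether they form an open set. Then $\mathbb E\Psi\ge\alpha$.* To see this, assign i.i.d. types to the identifiers, draw the key and the shares, and apply unbiasedness to the resulting distribution. Identifiers repeat with probability at most $N^2/R$, which tends to zero.

*Step 4: An identity.* Fix $k$ with $r\le k\le N$. For $Z\subset[k]$, let

$$\sigma(H,Z)=\sum_{u:\ u_i=0\text{ for }i\notin Z}\Psi_k(H,u).$$

Suppose that $|Z|<r$, and that any two elements of $I=[k]\setminus Z$, equal or not, lie in a common member of a family $E$ of $r$-subsets of $[k]$. We claim that

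$$\sum_{H\subset E}(-1)^{|E\setminus H|}\sigma(H,Z)=0.\tag{6}$$

Fix functions $g_i:\mathbb Z_q\to[-1,1]$ for $i\in I$. In (c), let an observation have *role* $i\in[k]$ with probability $\lambda_i$, and be uninformative with probability $\lambda_*$. An observation of role $i$ has a uniform residual $u$ and a sign $\xi_e$ for each $e\in E$ containing $i$. For $i\in Z$, all signs are $+1$. For $i\in I$, their conditional probabilities given $u$ are proportional to

$$1+g_i(u)\prod_{e\ni i}\xi_e .$$

A set of $r$ observations is open if their roles form some $e\in E$ and the product of their signs $\xi_e$ is $+1$.

Condition on the roles, and suppose that some role $j\in I$ is absent. Each observation with a role $i\in I$ then has an unused sign, belonging to a set that contains both $i$ and $j$. Summing out these signs shows that the residuals are uniform and independent of the open sets. By (a), such role assignments contribute nothing to $\mathbb E\Psi-\alpha$.

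Divide the inequality $\mathbb E\Psi-\alpha\ge0$ by $\prod_{i\in I}\lambda_i$, and let these $\lambda_i$ tend to zero. Only assignments in which every role in $I$ occurs exactly once remain. The limit is nonnegative and affine in each $g_i$, and by (a) it vanishes when all $g_i$ are zero. Its average over the sign changes $g_i\mapsto\pm g_i$ is therefore zero, so it vanishes identically.

This limit is a homogeneous polynomial in $\lambda_*$ and $(\lambda_i)_{i\in Z}$, and hence all its coefficients vanish. In particular, $\mathbb E\Psi_k(H,u)=\alpha$ conditionally on each of the $k$ roles occurring exactly once.

It remains to find the distribution of $H$ in this case. Let $\zeta_e$ be the product of the signs for $e$. For $F\subset E$, the conditional mean of $\prod_{e\in F}\zeta_e$ given $u$ is zero unless, for each $i\in I$, the family $F$ contains all or none of the members of $E$ through $i$. Every member of $E$ meets $I$, and every pair in $I$ is covered. This leaves only $F=\emptyset$ and $F=E$, so that

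$$\mathbb P(H\mid u)=2^{-|E|}\Big\{1+(-1)^{|E\setminus H|}\prod_{i\in I}g_i(u_i)\Big\},\qquad H\subset E.$$

Taking each $g_i$ to be the indicator of zero and using (a) proves (6).

*Step 5: Bounding the power.* Let $E_k$ be the family of all $r$-subsets of $[k]$, where $r\le k\le3r/2-1$. Start from $E=E_k$ and $Z=\emptyset$. While $E$ is nonempty, proceed as follows.

- If two elements outside $Z$, equal or not, lie in no common member of $E$, add them to $Z$.
- Otherwise, replace $E$ by a proper subfamily $H$ that maximizes $\sigma(H,Z)$.

The sets added to $Z$ are disjoint. Since $E$ only shrinks, each of them meets the complement of every current member of $E$, and such a complement has $k-r$ elements. Hence $|Z|\le2(k-r)\le r-2$ throughout.

A move of the first kind does not decrease $\sigma(E,Z)$. By (6), a move of the second kind decreases it by a factor of at most $2^{2^k}$, and there are at most $2^k$ such moves. When the procedure ends, (b) gives $\sigma(\emptyset,Z)=\alpha q^{|Z|}\le1/q$. Therefore

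$$\Psi_k(E_k,0)\le C_r/q,\qquad C_r=2^{4^{2r}}.$$

By (b), this also holds for $k<r$.

Averaged over keys and shares, the power on $\mathcal P$ converges to $\mathbb E\Psi_k(E_k,0)$, where $k$ is binomial with mean at most $(3/2-\varepsilon)r$. For large $r$, the probability that $k>3r/2-1$ is at most $1/8$. If $q\ge\max(8C_r,1/\eta)$, then $\alpha\le\eta$ and the limiting power is at most $1/4$. This contradicts the assumption in Step 3. ∎

### S.6 Proof of Proposition 3

Put $N=\lfloor tn\rfloor$. Let $S$ count the observations equal to $(1,1)$, and let $n_1,n_2$ be the marginal counts of ones. Under $P_n$, $S$ is asymptotically Poisson with mean $t$, and $n_1n_2/N\to0$ in probability. Rejecting when $S\ge1$ and $n_1n_2/N\le\alpha$ gives the required permutation test.

Let $\psi$ be unbiased, and let $P_0$ be the product of the marginals. The power has a minimum at $P_0$ along the exponential family that tilts the cell $(1,1)$. Hence $\mathbb E_0(\psi S)=\alpha\,\mathbb E_0S$. Together with $\mathbb E_0\psi=\alpha$ and $\mathbb E_0S\to0$, this gives

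$$\mathbb E_0(\psi\mid S=j)\le\alpha+o(1),\qquad j=0,1.$$

Conditionally on the other three cells, the chi-square divergence of $P_n$ from $P_0$ is $O(n^{-5/4})$. The distributions of the sample given $S=j$ therefore differ by $o(1)$ in total variation, and the same bound holds under $P_n$. Since $\mathbb P_{P_n}(S\le1)\to(1+t)e^{-t}$, the claim follows. ∎
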